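\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Competing with linear experts under heavy-tailed noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online regression with unbounded outcomes. We fix an arbitrary list of inputs and, for each input, an arbitrary bound on the error of the expert. We show that the minimax regret against a ball of linear experts is a regularized integral of log-determinants. The formula is always correct to within an absolute constant factor, and it is asymptotically exact when the regret is large compared with the loss of one step. If the errors have a bounded empirical moment of order $p>2$, the minimax regret over $T$ steps grows as $T^{2/(p+2)}$, and we find its exact constant in high dimension. We then pass to kernels. In a Sobolev space of smoothness $s$ in $d$ variables, the rate for bounded outcomes survives if and only if $p>4s/d$.
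\end{abstract}

\section{Introduction}
In online regression a learner sees an input, predicts a real outcome, and pays the squared error. The learner's regret to a linear expert is the difference between their cumulative losses. Most guarantees on the regret assume that the outcomes lie in a fixed interval.

\citet{ZV} proved an identity for Ridge Regression that needs no such assumption, and derived two kinds of bounds from it. For outcomes in $[-Y,Y]$, their Corollaries~1 and~4 give the regret term $4Y^2\ln\det$, which is logarithmic in the number $T$ of steps for bounded inputs in $\R^n$. For arbitrary outcomes, their Corollary~2 gives a regret term proportional to the loss of the expert. After tuning it has the order $\sqrt T$ when that loss has the order $T$. The first bound sees only the largest outcome, and the second only the sum of the squared errors. We ask how far they can be improved when the size of every error is taken into account.

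Theorem~\ref{thm:main} in the next section answers this question. For each threshold, take the log-determinant of those inputs on which the squared error exceeds the threshold. The integral of this quantity over all thresholds, plus a norm penalty, is the minimax regret. This holds for every list of inputs and every list of error bounds, with no logarithmic factor lost. One consequence, Corollary~\ref{cor:moment}, gives the rates between $\ln T$ and $\sqrt T$ that correspond to moment conditions, together with their constants.

Our main contribution is the lower bound. Since the identity of \citet{ZV} is an equality, it suggests a strategy for Reality: run Ridge Regression, and add a fair random sign to each of its predictions. No learner beats Ridge Regression on average on these outcomes. However, the final ridge estimate may violate many of the error bounds, and a union bound would cost a logarithm. We let Reality raise the weight of each past example whose bound is in danger. All the bounds then hold with certainty, while the expected weights hardly change.

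Earlier lower bounds mostly concern the two extreme cases. For bounded outcomes the minimax regret has the leading term $nY^2\ln T$ \citep{Vovk,AW,Gaillard}. \citet{RS} find the rates for non-parametric classes. \citet{Baby} show that the penalized log-determinant bound is optimal in the worst case, up to logarithmic terms. At the other extreme, \citet{CLW} solve the game in which only the total loss of the expert is bounded. \citet{Bartlett} allow a separate bound for each outcome and solve their game exactly, provided that the inputs and the bounds satisfy a system of inequalities. We know of no matching bounds for general inputs and error sizes, or under moment conditions of order $2<p<\infty$. Our upper bound uses the algorithm of \citet{MC} and is a modest refinement of their analysis.

Section~\ref{sec:game} defines the game and states the main theorem and its corollaries. Section~\ref{sec:upper} gives the learner's algorithms, and Section~\ref{sec:reality} gives Reality's strategy. The main theorem is proved in Section~\ref{sec:proof}. Section~\ref{sec:kernel} deals with kernels.

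\section{The prediction game and minimax guarantees}\label{sec:game}
At each step $t=1,\dots,T$ Reality shows an input $x_t\in\R^n$, the learner predicts $\gamma_t\in\R$, and Reality shows an outcome $y_t\in\R$. The errors of an expert $\theta\in\R^n$ are $r_t=y_t-\theta'x_t$. We write
\[
L_T=\sum_{t=1}^T(y_t-\gamma_t)^2,\qquad L_T(\theta)=\sum_{t=1}^T r_t^2,
\]
and, for a parameter $a>0$,
\[
A_t=aI+\sum_{s\le t}x_sx_s',\qquad h_t=x_t'A_t^{-1}x_t .
\]
Ridge Regression predicts $\gamma_t=(\sum_{s<t}y_sx_s)'A_{t-1}^{-1}x_t$. By Theorem~1 of \citet{ZV}, which is implicit in \citet{AW}, on all sequences it satisfies
\begin{equation}\label{eq:identity}
\sum_{t=1}^T\frac{(y_t-\gamma_t)^2}{1+x_t'A_{t-1}^{-1}x_t}
=\min_\theta\left(L_T(\theta)+a\|\theta\|^2\right).
\end{equation}

From now on Reality's inputs have Euclidean norm at most $1$. For $r\in\R^T$ put
\begin{equation}\label{eq:D}
D_a(r)=\int_0^\infty\ln\det\Biggl(I+\frac1a\sum_{t:\,r_t^2>\lambda}x_tx_t'\Biggr)d\lambda .
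\end{equation}
This is the extension, in the sense of \citet{Lovasz}, of the submodular log-determinant function, evaluated at $(r_t^2)$. It does not depend on the order of the pairs $(x_t,r_t)$. If all $|r_t|$ equal $2Y$, it is the regret term in Corollary~1 of \citet{ZV}. It never exceeds $\frac1a\sum_t r_t^2$, the corresponding term in their Corollary~2.

Fix a radius $U>0$ and a list of pairs $(x_1,\sigma_1),\dots,(x_T,\sigma_T)$ with $\sigma_t\ge0$. We scale the inputs so that $\max_t\|x_t\|=1$. Reality presents the pairs in an order of her choice, with any real outcomes. The learner is told $U$, the list, and even the order in advance. An expert is \emph{admissible} if $\|\theta\|\le U$ and $|r_t|\le\sigma_t$ for every pair. The \emph{minimax regret} is
\[
V=\inf\sup\bigl(L_T-L_T(\theta)\bigr),
\]
where the infimum is over the learner's strategies, and the supremum is over orders, outcomes and admissible experts.

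\begin{theorem}\label{thm:main}
Let
\[
F=\inf_{a>0}\left((a+2)U^2+D_a(\sigma)\right),\qquad
m=\frac{F}{U^2+\max_t\sigma_t^2}.
\]
There is an absolute constant $C$ such that, for all $n$, $T$, $U$ and all lists,
\begin{equation}\label{eq:main}
\max\left\{\frac1{66},\;1-\frac{C}{m^{1/4}}\right\}F\;\le\;V\;\le\;F .
\end{equation}
\end{theorem}

The upper bound comes from an algorithm that is told only $a$. By Theorem~\ref{thm:upper} below, it guarantees
\begin{equation}\label{eq:upper}
L_T\le L_T(\theta)+(a+2)\|\theta\|^2+D_a(r)
\end{equation}
for all sequences and all $\theta$. We also note that
\begin{equation}\label{eq:trivial}
V\ge U^2 .
\end{equation}
Indeed, Reality can begin with an input $x$ of norm $1$ and follow one of the experts $\pm Ux$ without error.

\begin{remark}
The ratio $V/F$ need not be close to $1$ when $m$ is small. Let $n=1$, $T=2$, $x_1=x_2=1$, $\sigma_1=\sigma_2=1$, and $Y=1+U$. Since $|y_1+y_2|-y_1y_2/Y\le Y$ on $[-Y,Y]^2$, the predictions $0$ and $Uy_1/Y$ show that $V\le2UY+U^2$. On the other hand, $\ln(1+2/a)\ge2/(a+2)$ gives $F\ge2\sqrt2\,U$. So $V/F\le1/\sqrt2+o(1)$ as $U\to0$.
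\end{remark}

Next we let Reality choose the inputs and the positions of the large errors. For $\sigma_1\ge\dots\ge\sigma_T\ge0$, let $V_n$ be the minimax regret when the inputs are arbitrary points of the unit ball of $\R^n$, $\|\theta\|\le U$, and the $k$th largest of the numbers $|r_t|$ is at most $\sigma_k$ for each $k$.

\begin{corollary}\label{cor:profile}
Let
\[
w_k(a)=\frac1{a+(k-1)/n},\qquad
F_n=\inf_{a>0}\Biggl((a+2)U^2+\sum_{k=1}^T\sigma_k^2w_k(a)\Biggr).
\]
Then $F_n/67\le V_n\le F_n$. Moreover, $V_n/F_n\to1$ uniformly as $F_n/(U^2+\sigma_1^2)\to\infty$.
\end{corollary}
\begin{proof}
By the inequality of arithmetic and geometric means, the log-determinant of $K$ inputs is at most $n\ln(1+K/(na))\le\sum_{k\le K}w_k(a)$. Integrating, we get
\begin{equation}\label{eq:sorted}
D_a(r)\le\sum_k r_{(k)}^2w_k(a),
\end{equation}
where $r_{(k)}^2$ is the $k$th largest squared error. So \eqref{eq:upper} gives $V_n\le F_n$.

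For the lower bound let the inputs run cyclically through an orthonormal basis. Then $h_k=1/(a+\lceil k/n\rceil)\ge w_k(a+1)$. Lemma~\ref{lem:layers} below gives $D_a(\sigma)\ge\sum_k\sigma_k^2h_k$, and hence $F\ge F_n-U^2$. Now apply \eqref{eq:main} and \eqref{eq:trivial}.
\end{proof}

For equal $\sigma_k=\sigma$ and fixed $n$ and $U$, the corollary gives $V_n\sim n\sigma^2\ln T$. A moment condition leads to a power of $T$ instead.

\begin{corollary}\label{cor:moment}
Fix $p>2$ and $U>0$, and let $T\to\infty$ with $n=o(\sqrt T)$. Let $V_{n,p}$ be the minimax regret for inputs in the unit ball of $\R^n$ and experts with $\|\theta\|\le U$ and $\frac1T\sum_t|r_t|^p\le1$. Put
\[
R=\frac{p+2}2\left(\frac2p\right)^{\frac p{p+2}}
\left(\frac{(p-2)n}2\right)^{\frac{p-2}{p+2}}\left(U^2T\right)^{\frac2{p+2}} .
\]
Then $1/67-o(1)\le V_{n,p}/R\le1+o(1)$. If also $n\to\infty$, then $V_{n,p}\sim R$.
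\end{corollary}
\begin{proof}
Let $q=p/(p-2)$, and let $\alpha$ minimize the smooth convex function
\[
g(a)=(a+2)U^2+T^{2/p}\|w(a)\|_q .
\]
By \eqref{eq:upper}, \eqref{eq:sorted} and H\"older's inequality, $V_{n,p}\le g(\alpha)$.

Take $\sigma_k^2=T^{2/p}\bigl(w_k(\alpha)/\|w(\alpha)\|_q\bigr)^{q-1}$. This sequence decreases and $\sum_k\sigma_k^p=T$, so $V_{n,p}\ge V_n$. The convex function minimized in $F_n$ lies below $g$ and touches it at $\alpha$. Its derivative therefore vanishes at $\alpha$, and $F_n=g(\alpha)$.

If $a\to\infty$ and $na=o(T)$, comparison with an integral gives $\|w(a)\|_q^q\sim na^{1-q}/(q-1)$. Thus
\[
g(a)\sim aU^2+Ba^{-2/p},\qquad B=T^{2/p}\bigl((p-2)n/2\bigr)^{1-2/p}.
\]
The right-hand side has its minimum $R$ at $\alpha_0=(2B/(pU^2))^{p/(p+2)}$. Here $\alpha_0\to\infty$, and $n\alpha_0/T$ has the order $(n^2/T)^{p/(p+2)}\to0$. So the approximation is uniform on $[\alpha_0/2,2\alpha_0]$, and convexity yields $\alpha\sim\alpha_0$ and $g(\alpha)\sim R$. Finally, $U^2/F_n\to0$ and
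\[
\frac{\sigma_1^2}{F_n}\le\frac{w_1(\alpha)^{q-1}}{\|w(\alpha)\|_q^q}\sim\frac{q-1}n .
\]
Both claims now follow from Corollary~\ref{cor:profile}.
\end{proof}

For example, four moments give $R=3(nU^2T/4)^{1/3}$. As $p\downarrow2$, the expression $R$ tends to $2U\sqrt T$, the leading term in the game of \citet{CLW}.

\section{Reweighted Ridge Regression}\label{sec:upper}
We first relate the integral \eqref{eq:D} to the numbers $h_t$. We write $\|v\|_A^2=v'Av$, and $\preceq$ denotes the positive semidefinite order.

\begin{lemma}\label{lem:layers}
For every $r$ we have $\sum_tr_t^2h_t\le D_a(r)$. If $|r_1|\ge\dots\ge|r_T|$, then also $D_a(r)\le(1+1/a)\sum_tr_t^2h_t$.
\end{lemma}
\begin{proof}
For a set $S$ of steps let $A_t^S=aI+\sum_{s\in S,\,s\le t}x_sx_s'$ and $h_t^S=x_t'(A_t^S)^{-1}x_t\ge h_t$. For $t\in S$ we have $\det A_{t-1}^S=(1-h_t^S)\det A_t^S$. Hence
\[
\ln\det\Biggl(I+\frac1a\sum_{t\in S}x_tx_t'\Biggr)=-\sum_{t\in S}\ln(1-h_t^S)\ge\sum_{t\in S}h_t .
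\]
If $S$ is an initial segment, then $h_t^S=h_t\le1/(a+1)$ on $S$, and $-\ln(1-h_t)\le h_t/(1-h_t)\le(1+1/a)h_t$. Take $S=\{t:r_t^2>\lambda\}$ and integrate over $\lambda$.
\end{proof}

The following algorithm is due to \citet{MC}, as is the equality \eqref{eq:wemm} below. They also applied the determinant bound to a subset of the steps.

\begin{algorithm}[H]
\caption{Reweighted Ridge Regression}\label{alg:learner}
\begin{algorithmic}
\REQUIRE $a>0$
\STATE Set $b_0=0$ and $Q_0=(a+2)I$
\FOR{$t=1,2,\dots$}
\STATE Read $x_t$, predict $\gamma_t=b_{t-1}'Q_{t-1}^{-1}x_t$, and read $y_t$
\STATE Set $c_t=1/(1-x_t'Q_{t-1}^{-1}x_t)$
\STATE Set $Q_t=Q_{t-1}+c_tx_tx_t'$ and $b_t=b_{t-1}+c_ty_tx_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:learner} satisfies \eqref{eq:upper} for all $T$, all real outcomes and all $\theta$.
\end{theorem}
\begin{proof}
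Apply \eqref{eq:identity}, with the parameter $a+2$, to the examples $(\sqrt{c_t}\,x_t,\sqrt{c_t}\,y_t)$. The denominators are $1+c_tx_t'Q_{t-1}^{-1}x_t=c_t$, so
\begin{equation}\label{eq:wemm}
L_T=\min_\theta\Biggl(\sum_tc_tr_t^2+(a+2)\|\theta\|^2\Biggr).
\end{equation}
Since $c_s\ge1$ and $x_tx_t'\preceq I$, we have $Q_{t-1}-x_tx_t'\succeq A_t$. The Sherman--Morrison formula gives $c_t-1=x_t'(Q_{t-1}-x_tx_t')^{-1}x_t\le h_t$. It remains to use Lemma~\ref{lem:layers}.
\end{proof}

\begin{remark}
Plain Ridge Regression does not satisfy \eqref{eq:upper}. Give it $k\ge a$ copies of the example $(\sqrt{a/k},1)$ and then $k$ copies of $(1,0)$. By \eqref{eq:identity}, its regret to $\theta=0$ equals $\sum_t(y_t-\gamma_t)^2h_t-ak/(2a+k)$. Step $k+1$ alone contributes $k/(4a(2a+1))$ to the sum, whereas $D_a(r)=\ln2$.
\end{remark}

The best value of $a$ depends on the errors. At the cost of a constant factor, it is enough to know $U$. We combine the Online Newton Step of \citet{HAK} with tuning in the manner of \citet{ACG}.

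\begin{theorem}\label{thm:adaptive}
For each $U>0$ there is an algorithm such that, for all $T$, all sequences and all $\|\theta\|\le U$,
\begin{equation}\label{eq:adaptive}
L_T-L_T(\theta)\le50\inf_{a>0}\left((a+2)U^2+D_a(r)\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $P_t(b)=bI+\frac12\sum_{s\le t}x_sx_s'$ and $g_t(b)=x_t'P_t(b)^{-1}x_t$. Start from $u_1=0$ and $a_0=1$. Predict $\gamma_t=u_t'x_t$ and put $e_t=y_t-\gamma_t$. Let $a_t\ge a_{t-1}$ be the unique solution of
\[
U^2(a_t-a_{t-1})=e_t^2g_t(a_t),
\]
and write $P_t=P_t(a_t)$. Let $u_{t+1}$ be the projection of $u_t+e_tP_t^{-1}x_t$ onto the ball of radius $U$, in the norm $\|\cdot\|_{P_t}$.

Put $d_t=(\theta-u_t)'x_t=e_t-r_t$. The projection does not increase the distance to $\theta$, and $\|u_t-\theta\|\le2U$. Therefore
\[
\|u_{t+1}-\theta\|_{P_t}^2\le\|u_t-\theta\|_{P_{t-1}}^2+5U^2(a_t-a_{t-1})+\tfrac12d_t^2-2e_td_t .
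\]
Since $e_t^2-r_t^2=2e_td_t-d_t^2$, summation gives $L_T-L_T(\theta)\le5U^2a_T-\frac12\sum_td_t^2$.

Take any $a>0$ and let $b=20+a/2$, so that $g_t(b)\le\min\{2h_t,1/20\}$. Summing over the steps with $a_t>b$, we get
\[
U^2(a_T-b)\le\sum_te_t^2g_t(b)\le4\sum_tr_t^2h_t+\frac1{10}\sum_td_t^2 .
\]
So the regret is at most $(100+5a/2)U^2+20D_a(r)$.
\end{proof}

\begin{remark}
No single algorithm satisfies \eqref{eq:adaptive} for all $U\ge1$, whatever constant replaces $50$. The argument is a sudden jump, as used for linear losses by \citet{CM}. Let $x_t=1$. Such an algorithm would lose at most $\beta u^2$ on the outcomes $u,u,\dots$, for a fixed $\beta\ge1$ and all $u\ge1$. So it predicts at least $u/2$ after at most $4\beta$ of them. The first time it does, give the outcome $-4\beta u$. The regret to $\theta=0$ is then at least $4\beta u^2-3\beta u^2$. But $\sum_ty_t^2\le20\beta^2u^2$, so \eqref{eq:adaptive} with $U=1$ allows only $O(u)$.
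\end{remark}

\section{Ridge Regression as a strategy for Reality}\label{sec:reality}
In this section and the next, Reality orders the list so that $\sigma_1\ge\dots\ge\sigma_T$. She keeps a candidate expert $\theta_t$ and perturbs its predictions by fair signs. Martingale outcomes of this kind are a familiar tool for square-loss lower bounds; see, e.g., \citet{AABR}.

The new ingredient is a \emph{level} $\ell_s$ for each past example. When $\theta_t'x_s$ has drifted too far, the level goes up and the example receives a larger weight. This may be viewed as a soft version of the walk of \citet{LM}, which freezes a constraint once it is nearly tight. While all levels are zero, $\theta_t$ is exactly the ridge estimate.

\begin{algorithm}[H]
\caption{Reality's strategy}\label{alg:reality}
\begin{algorithmic}
\REQUIRE $a,\rho,\delta>0$
\STATE Set $\theta_0=0$
\FOR{$t=1,\dots,T$}
\STATE Set $B_t=A_t+a\sum_{s<t}(8^{\ell_s}-1)x_sx_s'$ and $v_t=B_t^{-1}x_t$
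\STATE Draw $\xi_t=\pm\rho\sigma_t$ with an independent fair sign
\STATE Set $y_t=\theta_{t-1}'x_t+\xi_t$ and $\theta_t=\theta_{t-1}+\xi_tv_t$
\FOR{$s=1,\dots,t-1$}
\STATE Add $\xi_tv_t'x_s$ to the drift $z_s$
\STATE If $|z_s|>\delta2^{-\ell_s}\sigma_s$, increase $\ell_s$ by $1$ and reset $z_s$ to $0$
\ENDFOR
\STATE Set $\ell_t=0$ and $z_t=0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We assume that the parameters satisfy
\begin{equation}\label{eq:params}
\rho+2\delta+\frac{2\rho}{\sqrt a}\le1,\qquad
\kappa:=\frac{a\delta^2}{2\rho^2}\ge3,
\end{equation}
and we put
\[
\eta=28ae^{-\kappa},\qquad \bar v_t=A_t^{-1}x_t,\qquad H=H(a)=\sum_t\sigma_t^2h_t .
\]
Note that $v_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, and that $\xi_t^2$ and $\bar v_t$ are not random.

\begin{lemma}\label{lem:walk}
Under \eqref{eq:params}, Algorithm~\ref{alg:reality} has the following properties.
\begin{enumerate}
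\item For every choice of signs, $|y_s-\theta_t'x_s|\le\sigma_s$ whenever $s\le t$.
\item For every $t$, $\E\|v_t-\bar v_t\|_{A_t}^2\le\eta h_t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $C_t=B_t-x_tx_t'$. Levels never decrease, so $C_{t+1}\succeq B_t$. By the Sherman--Morrison formula,
\[
C_t^{-1}-B_t^{-1}=\frac{v_tv_t'}{1-x_t'v_t}\succeq v_tv_t',
\]
where $0\le x_t'v_t<1$. Telescoping gives, for every $k$,
\begin{equation}\label{eq:telescope}
\sum_{t\ge k}v_tv_t'\preceq C_k^{-1}.
\end{equation}

Fix an example $s$ and a level $\ell$. Let $J$ be the random interval of steps $t>s$ at whose start $\ell_s=\ell$. If $k$ is its first step, then
\[
C_k\succeq aI+a(8^\ell-1)x_sx_s'\succeq a8^\ell x_sx_s',
\]
and so $x_s'C_k^{-1}x_s\le8^{-\ell}/a$. Since $\sigma_t\le\sigma_s$ for $t>s$, we obtain from \eqref{eq:telescope} that
\begin{equation}\label{eq:variation}
\sum_{t\in J}(\xi_tv_t'x_s)^2\le\frac{\rho^2\sigma_s^2}{8^\ell a}.
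\end{equation}

\textbf{Part 1.} By \eqref{eq:variation}, one step in $J$ moves $\theta_t'x_s$ by at most $2^{-\ell}\rho\sigma_s/\sqrt a$. Before each such step $|z_s|\le\delta2^{-\ell}\sigma_s$. So the displacement accumulated at level $\ell$ never exceeds $2^{-\ell}(\delta+\rho/\sqrt a)\sigma_s$. Summing over the levels, we get
\[
|y_s-\theta_t'x_s|=\bigl|\xi_s(1-v_s'x_s)-(\theta_t-\theta_s)'x_s\bigr|
\le\left(\rho+2\delta+\frac{2\rho}{\sqrt a}\right)\sigma_s\le\sigma_s .
\]

\textbf{Part 2.} If $\sigma_s=0$, the level of $s$ stays at zero. Otherwise consider the martingale with increments $\mathbf 1_{\{t\in J\}}\xi_tv_t'x_s$. Each increment is a fair sign times a predictable number. For such a martingale $S$, with quadratic variation $[S]$, the process $\exp(\mu S-\mu^2[S]/2)$ is a supermartingale for every $\mu$. Hence $[S]\le c$ implies $\Prob(\max|S|>z)\le2e^{-z^2/(2c)}$. Taking $z=\delta2^{-\ell}\sigma_s$ and using \eqref{eq:variation}, we see that $\ell_s$ ever exceeds $\ell$ with probability at most $2\exp(-\kappa2^\ell)$. Thus, at any step,
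\[
a\,\E(8^{\ell_s}-1)\le14a\sum_{\ell\ge0}8^\ell e^{-\kappa2^\ell}\le\eta,
\]
because consecutive terms have ratio at most $8e^{-3}<1/2$. It follows that $\E B_t\preceq(1+\eta)A_t$.

The vector $v_t$ maximizes $2x_t'v-\|v\|_{B_t}^2$, and $B_t\succeq A_t$. Therefore
\[
h_t-\|v_t-\bar v_t\|_{A_t}^2=2x_t'v_t-\|v_t\|_{A_t}^2
\ge2x_t'v_t-\|v_t\|_{B_t}^2\ge2h_t-\|\bar v_t\|_{B_t}^2 .
\]
The expectation of the right-hand side is at least $(1-\eta)h_t$.
\end{proof}

Reality must also respect the radius $U$. Let $\tau$ be the first step $t$ at which one of the two vectors $\theta_{t-1}\pm\rho\sigma_tv_t$ has norm greater than $U$, with $\tau=T+1$ if there is none. Put
\[
\iota_t=\mathbf 1_{\{t<\tau\}},\qquad
\theta^*=\theta_{\tau-1}=\sum_t\iota_t\xi_tv_t,\qquad
\zeta=\Prob(\tau\le T).
\]
The indicator $\iota_t$ is known before $\xi_t$ is drawn. Given $\tau=t\le T$, the unstopped process has $\|\theta_t\|>U$ with probability at least $1/2$. So
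\begin{equation}\label{eq:stop}
\zeta\le2\,\Prob\left(\max_t\|\theta_t\|>U\right).
\end{equation}

\begin{lemma}\label{lem:regret}
Under \eqref{eq:params}, $V\ge\rho^2(1-\zeta-\eta)H+a\,\E\|\theta^*\|^2$.
\end{lemma}
\begin{proof}
Reality follows Algorithm~\ref{alg:reality} before step $\tau$, and from then on announces $y_t=x_t'\theta^*$. The expert $\theta^*$ is always admissible by Lemma~\ref{lem:walk}. Given the past, $y_t$ has variance $\iota_t\xi_t^2$, so every learner has $\E L_T\ge\E\sum_t\iota_t\xi_t^2$.

The errors of $\theta^*$ are $r_s=\iota_s\xi_s-\sum_{t\ge s}\iota_t\xi_tv_t'x_s$. Martingale increments are orthogonal, and hence
\begin{align*}
\E\bigl(L_T-L_T(\theta^*)\bigr)
&\ge\E\sum_t\iota_t\xi_t^2\Biggl(2x_t'v_t-\sum_{s\le t}(v_t'x_s)^2\Biggr)\\
&=\E\sum_t\iota_t\xi_t^2\left(h_t-\|v_t-\bar v_t\|_{A_t}^2+a\|v_t\|^2\right).
\end{align*}
Now use $\E\iota_t\ge1-\zeta$, Part~2 of Lemma~\ref{lem:walk}, and $\E\|\theta^*\|^2=\E\sum_t\iota_t\xi_t^2\|v_t\|^2$.
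\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The inequality $V\le F$ follows from Theorem~\ref{thm:upper}. The two lower bounds come from two choices of the parameters in Lemma~\ref{lem:regret}.

\textbf{The constant factor.} Let $a$ be the smallest number such that $a\ge16$ and $H(a)\le aU^2$. By continuity, $aU^2\le16U^2+H$. Take $\rho=\delta=1/4$. Then \eqref{eq:params} holds, with $\kappa=a/2$ and $\eta\le448e^{-8}<1/6$.

We have $a\|v_t\|^2\le\|v_t\|_{B_t}^2=x_t'B_t^{-1}x_t\le h_t$, and so $\E\|\theta_T\|^2\le\rho^2H/a\le U^2/16$. Doob's inequality and \eqref{eq:stop} give $\zeta\le1/8$. Lemma~\ref{lem:regret} now yields $V\ge H/23$. By Lemma~\ref{lem:layers} and \eqref{eq:trivial},
\[
F\le(a+2)U^2+\frac{17}{16}H\le18U^2+\frac{33}{16}H\le66V .
\]

\textbf{The asymptotically exact bound.} Put $\epsilon=m^{-1/4}$. By choosing $C$ large we may assume that $\epsilon$ is below any given absolute constant. All constants implicit in $O(\cdot)$ below are absolute.

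Let $a$ minimize $aU^2+H(a)$ subject to $a\ge\epsilon F/U^2$, and let $G$ be the minimum. Then $a\ge\epsilon^{-3}$. The function $H$ is non-increasing and $H(b)\le D_b(\sigma)$. Trying the values $b+\epsilon F/U^2$ for $b>0$ therefore gives $G\le(1+\epsilon)F$. The second part of Lemma~\ref{lem:layers} gives $F\le(1+2/a)G$. Thus
\begin{equation}\label{eq:G}
(1-\epsilon)F\le G\le2F .
\end{equation}
Let $N=-H'(a)=\sum_t\sigma_t^2\|\bar v_t\|^2$. Either $N=U^2$, or the constraint on $a$ is active and $N\le U^2$. In both cases
\begin{equation}\label{eq:N}
N\le U^2,\qquad aN\ge aU^2-\epsilon F .
\end{equation}

Take $\delta=\epsilon$ and $\rho=1-4\epsilon$. Then $\kappa\ge a\epsilon^2/2\ge a^{1/3}/2$. For small $\epsilon$ the conditions \eqref{eq:params} hold and $\eta\le a^{-2}\le\epsilon^6$.

We compare $\theta_t$ with $\bar\theta_t=\sum_{s\le t}\xi_s\bar v_s$. Their difference is a martingale. By Lemma~\ref{lem:walk} and \eqref{eq:G},
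\begin{equation}\label{eq:close}
\E\|\theta_T-\bar\theta_T\|^2=\sum_t\xi_t^2\,\E\|v_t-\bar v_t\|^2\le\frac{\eta H}a\le2\epsilon^5U^2 .
\end{equation}
Furthermore, $\|\bar\theta_t\|^2\le\rho^2N+M_t$ for the martingale $M_t=2\sum_{s\le t}\xi_s\bar v_s'\bar\theta_{s-1}$. The proof of \eqref{eq:telescope}, with all levels zero, shows that $\sum_t\bar v_t\bar v_t'\preceq I/a$. Since $aU^2\ge\epsilon F\ge\epsilon^{-3}\sigma_1^2$, we get
\[
\E M_T^2=4\sum_{s<t}\xi_s^2\xi_t^2(\bar v_s'\bar v_t)^2\le\frac{4\sigma_1^2N}a\le4\epsilon^3U^4 .
\]
If $\|\theta_t\|>U$, then either $\|\theta_t-\bar\theta_t\|>\epsilon U$ or $M_t>((1-\epsilon)^2-\rho^2)U^2\ge3\epsilon U^2$. By Doob's inequality and \eqref{eq:stop},
\[
\zeta\le2\left(2\epsilon^3+\frac{4\epsilon}9\right)=O(\epsilon).
\]

Next, $\|v_t\|^2\ge\|\bar v_t\|^2-2\|\bar v_t\|\,\|v_t-\bar v_t\|$. The Cauchy--Schwarz inequality and \eqref{eq:close} give
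\[
\E\|\theta^*\|^2\ge(1-\zeta)\rho^2N-2\sqrt{2\epsilon^5U^2N}\ge N-O(\epsilon)U^2 .
\]
Substituting into Lemma~\ref{lem:regret} and using \eqref{eq:N} and \eqref{eq:G}, we conclude that
\[
V\ge(1-O(\epsilon))H+aN-O(\epsilon)aU^2\ge G-O(\epsilon)F\ge(1-O(\epsilon))F .
\]
This proves the theorem.

\section{Kernelized regression}\label{sec:kernel}
The constants above do not depend on $n$, so the results extend to infinite-dimensional classes of experts.

Let $\mathcal K$ be a continuous kernel on a compact set $\mathbf X$ with $\max_x\mathcal K(x,x)=1$, and let $\mathcal F$ be its reproducing kernel Hilbert space. The functions $\mathcal K(x_t,\cdot)$, $t\le T$, span a Euclidean space. Projecting an expert $f\in\mathcal F$ onto this space preserves its errors and does not increase its norm. Our algorithms use only inner products of inputs. Hence Theorems~\ref{thm:main}--\ref{thm:adaptive} hold for $\mathcal F$, and the determinants in \eqref{eq:D} become $\det(I+\mathbf K/a)$, where $\mathbf K$ is the kernel matrix of the selected inputs.

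Let $\Gamma_k(a)$ be the maximum of $\ln\det(I+\mathbf K/a)$ over lists of $k$ points of $\mathbf X$. This is twice the maximum information gain of \citet{Srinivas}, who also use the greedy design that appears below. For $\sigma_1\ge\dots\ge\sigma_T\ge\sigma_{T+1}=0$, define $V_{\mathcal K}$ in the same way as $V_n$, with inputs in $\mathbf X$ and experts $\|f\|_{\mathcal F}\le U$.

\begin{theorem}\label{thm:kernel}
Let
\[
\Phi(a)=\sum_{k=1}^T(\sigma_k^2-\sigma_{k+1}^2)\Gamma_k(a),\qquad
F_{\mathcal K}=\inf_{a>0}\left((a+2)U^2+\Phi(a)\right).
\]
Then $F_{\mathcal K}/264\le V_{\mathcal K}\le F_{\mathcal K}$.
\end{theorem}
\begin{proof}
The upper bound follows from \eqref{eq:upper}, since $D_a(r)\le\Phi(a)$.

By \eqref{eq:trivial} we may assume $\sigma_1>0$. The function $\Phi$ is then positive, convex and non-increasing, so $\alpha U^2=\Phi(\alpha)$ for some $\alpha>0$. Choose $x_1,x_2,\dots$ greedily: each point maximizes the increase $g_k$ of the log-determinant with the parameter $\alpha$. In particular, $\mathcal K(x_1,x_1)=1$.

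The increase caused by a given point can only fall as the list grows. So $g_1\ge g_2\ge\dots$, and appending any $k$ points to $x_1,\dots,x_k$ adds at most $kg_k$. Therefore $\Gamma_k(\alpha)\le2(g_1+\dots+g_k)$ for every $k$, and $D_\alpha(\sigma)\ge\Phi(\alpha)/2$.

For each $a>0$, either $a\ge\alpha$ or $D_a(\sigma)\ge D_\alpha(\sigma)$. Hence this list has $F\ge2U^2+\Phi(\alpha)/2\ge F_{\mathcal K}/4$. Apply Theorem~\ref{thm:main}.
\end{proof}

Since no logarithms are lost, we can locate the exact moment at which heavy tails begin to matter.

\begin{corollary}\label{cor:phase}
Suppose that $\Gamma_k(a)\asymp(k/a)^\nu$ uniformly over $k\ge a\ge1$, where $0<\nu<1$. Fix $p>2$. As $T\to\infty$, the minimax regret against the experts with $\|f\|_{\mathcal F}\le1$ and $\frac1T\sum_t|r_t|^p\le1$ has the exact order
\[
\begin{cases}
T^{2/(p+2)} & \text{if } p<2/\nu,\\
T^{2/(p+2)}(\ln T)^{(p-2)/(p+2)} & \text{if } p=2/\nu,\\
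T^{\nu/(1+\nu)} & \text{if } p>2/\nu .
\end{cases}
\]
\end{corollary}
\begin{proof}
Let $a$ be the displayed quantity, let $q=p/(p-2)$, and put $w_k=a^{-1}\min\{1,(k/a)^{\nu-1}\}$ for $k\le T$. For $k\le a$ we have $\ln(1+k/a)\le\Gamma_k(a)\le k/a$. So $\Gamma_k(a)\asymp\sum_{j\le k}w_j$ for all $k$, and $\Phi(a)\asymp\sum_k\sigma_k^2w_k$ for every non-increasing sequence $\sigma$.

In the three cases $\|w\|_q$ has the orders $a^{-2/p}$, $a^{-\nu}(\ln T)^{1-\nu}$ and $a^{-\nu}T^{\nu-2/p}$, respectively. In each case $T^{2/p}\|w\|_q\asymp a$. By \eqref{eq:upper} and H\"older's inequality, the regret of Algorithm~\ref{alg:learner} is $O(a)$.

Conversely, take $\sigma_k^2$ proportional to $w_k^{q-1}$, with $\sum_k\sigma_k^p=T$. Then $\Phi(a)\asymp a$. Since $\Phi$ is non-increasing, $F_{\mathcal K}\ge\min\{a,\Phi(a)\}$, and Theorem~\ref{thm:kernel} applies.
\end{proof}

As an example, take the Sobolev space of smoothness $s>d/2$ on the $d$-dimensional torus. Its kernel has Fourier coefficients $\lambda_j\asymp(1+\|j\|)^{-2s}$, $j\in\mathbb Z^d$. Hadamard's inequality in the Fourier basis gives, for $k\ge a\ge1$,
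\[
\Gamma_k(a)\le\sum_j\ln(1+k\lambda_j/a)=O\bigl((k/a)^{d/(2s)}\bigr).
\]
On the regular grid with $M=\lfloor k^{1/d}\rfloor$ points per side, the eigenvalue of the kernel matrix indexed by $j\in\{0,\dots,M-1\}^d$ is at least $M^d\lambda_j$. At least $\lfloor(k/a)^{1/(2s)}\rfloor^d$ of these eigenvalues exceed a constant multiple of $a$, which gives the matching lower bound. So Corollary~\ref{cor:phase} applies with $\nu=d/(2s)$.

The rate $T^{d/(2s+d)}$, familiar from bounded outcomes \citep{RS}, is thus attainable exactly when $p>4s/d$. For $s=d=1$ the minimax regret has the order $T^{1/3}$ with more than four moments, $(T\ln T)^{1/3}$ with four, and $T^{2/5}$ with three.

\end{document}
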